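# Hiding Among Entangled Clones: A Tight Limit on Privacy Amplification by Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, McMillan and Talwar [FMT21] bound the privacy of $n$ shuffled $\varepsilon_0$-differentially private reports by showing that each user imitates the protected user with probability $e^{-\varepsilon_0}$. Their argument only forms linear combinations of randomizers. It therefore remains valid when the users draw their randomness from a shared quantum state.

We show that in this generality their reduction can hardly be improved. The optimal central privacy parameter is $(1+o(1))\,\mu\sqrt{2\log(\mu/\delta)}$, where $\mu^2=\frac{4(e^{\varepsilon_0}-1)^2}{(e^{\varepsilon_0}+3)n}$, whenever $1\ll\log(\mu/\delta)\ll ne^{-\varepsilon_0}$. The clones bound is asymptotically within $6.1\%$ of this value for every $\varepsilon_0$, and its constant becomes exact as $\varepsilon_0\to\infty$. Our example has three possible inputs and uses one qubit and a one-bit report per user. It violates the "stronger clone" bound for every $\varepsilon_0>0$. For $(\varepsilon_0,\delta_0)$-private randomizers in the same model, we show that the optimal replacement for the $O(n\delta_0)$ term of [FMT21] is $\Theta(\delta_0/\varepsilon)$. Finally, we give devices for which entanglement raises the privacy loss on a pair of neighboring datasets from $\tilde O(1/n)$ to $\Omega(1/\sqrt n)$.

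## 1 Introduction

We study protocols in which $n$ records are randomly permuted and each is then passed to an $\varepsilon_0$-DP local randomizer. The output satisfies a much stronger central privacy guarantee [EFMRTT19, CSUZZ19, BBGN19]. Feldman, McMillan and Talwar [FMT21] found the correct order of this guarantee by a reduction to one pair of distributions. In that pair, every other user produces a *clone* of the protected user with probability $p=e^{-\varepsilon_0}$.

Two aspects of their result leave room for improvement. The first is the leading constant, which matters because the bound is evaluated numerically in applications. The same authors later proposed the clone probability $2/(e^{\varepsilon_0}+1)$, which would save a factor approaching $\sqrt2$ in $\varepsilon$. They proved this for a restricted class of randomizers and conjectured it in general [FMT23, Errata]. The second is the term $O(n\delta_0)$ added to $\delta$ when the randomizers are only $(\varepsilon_0,\delta_0)$-DP. Whether this dependence is optimal is asked after Theorem 3.8 of [FMT21].

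In this work we determine both quantities for randomizers that may share entanglement. Inputs and reports are classical, and users do not communicate with each other. Each user produces a report by measuring a private register, and the measurement must be locally private whatever the state of that register. The reduction of [FMT21] holds unchanged in this model.

Throughout, $\lambda=e^{\varepsilon_0}$ and
$$\kappa=\frac{4(\lambda-1)^2}{\lambda+3},\qquad \mu=\sqrt{\frac{\kappa}{n}},\qquad \ell=\log\frac{\mu}{\delta}.$$
We prove that the optimal central parameter is $(1+o(1))\mu\sqrt{2\ell}$. It follows that the clone probability cannot be raised above
$$p^*=\frac{\lambda+3}{(\lambda+1)^2}\le\frac98\,e^{-\varepsilon_0}.$$
For large $\varepsilon_0$, the regime emphasized in [FMT21], we have $p^*=(1+O(e^{-\varepsilon_0}))e^{-\varepsilon_0}$.

The example is simple. The users share the uniform superposition of all $n$-bit strings whose weight lies in a short window near $n/2$. Given the values of the other qubits, a qubit is almost always in an equal superposition, so a slight tilt of its measurement has a first-order effect on its report. Yet the qubits contribute almost no variance to the sum of the reports. The protected user is hidden only by the few bit flips that local privacy requires, and we make these as rare as possible. For the matching upper bound, we observe that users who do not produce a clone still provide some cover.

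The result can also be read without quantum mechanics. The clones argument uses only a certain system of linear inequalities on output probabilities, given in (2) below. Our bound is the best one that follows from that system.

For approximate DP, the optimal cost of $\delta_0$ is $\Theta(\delta_0/\varepsilon)$. At the smallest attainable $\varepsilon$ and constant $\varepsilon_0$, this is $\sqrt n\,\delta_0$ up to a logarithmic factor. So the factor $n$ can be reduced, but with entanglement a polynomial factor is necessary.

| Quantity | Earlier bound, for classical randomizers | With entanglement (this work) |
|---|---|---|
| Leading constant in $n\varepsilon^2/(2\ell)$ | $\frac{4\lambda(\lambda-1)^2}{(\lambda+1)^2}$ [FMT21] | exactly $\frac{4(\lambda-1)^2}{\lambda+3}$ [Thm. 3.1] |
| Same, with stronger clones | $\frac{2(\lambda-1)^2}{\lambda+1}$ [FMT23], restricted class | false for all $\varepsilon_0>0$ [Cor. 3.2] |
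| Cost of $\delta_0$ | $O(n\delta_0)$ [FMT21] | $\Theta(\delta_0/\varepsilon)$ [Thm. 3.7] |

*Table 1: Summary of results. The constants in the middle column are those of the respective reductions.*

Our upper bounds apply to classical protocols as a special case. Our lower bounds use entanglement, and they do not refute the conjecture of [FMT23] for classical randomizers. Section 4 shows that no unentangled protocol leaks as much on the datasets we use.

**Related work:** Sharper analyses of classical randomizers include [W+23, SCW25, TL26, Shv26]. In particular, Su, Cheng and Wang [SCW25] show that the privacy blanket of [BBGN19] is the best mixture decomposition of a given classical randomizer. The blanket is a pointwise minimum of distributions. Positive semidefinite matrices have no such minimum, and our example exploits this.

Yoshida and Hayashi [YH20] show that a private family of quantum *states* indexed by two inputs is essentially classical. Yoshida [Yos20] shows that this fails for three or more inputs. Li, Guan and Ying [LGY26] observe that entanglement does not weaken the pure local privacy of a measurement. To our knowledge, its effect on amplification by shuffling has not been studied.

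We borrow two ideas from quantum metrology. Writing a channel as a classical mixture of fixed channels, as the clones reduction does, is known there as classical simulation [Mat10, DKG12]. For dephasing noise, the resulting bound is attained by spin-squeezed states [KU93, UK01], and our state is of this kind. The contributions here are the private measurements, their privacy analysis, and upper bounds that hold for all datasets and all adaptive protocols.

## 2 Background and Preliminaries

For $\gamma=e^\varepsilon$, let $D_\gamma(P\|Q)=\max_S\,(P(S)-\gamma Q(S))$. Distributions $P$ and $Q$ are $(\varepsilon,\delta)$-*indistinguishable* if this divergence is at most $\delta$ in both orders. An algorithm is $(\varepsilon,\delta)$-DP if its outputs on any two datasets that differ in one record are $(\varepsilon,\delta)$-indistinguishable. We write $A\preceq B$ when $B-A$ is positive semidefinite. Report sets are finite, registers are finite-dimensional, and $\varepsilon_0>0$.

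**Definition 2.1 (Quantum local randomizer).** A *quantum local randomizer* assigns to each input $x$ and report $z$ a matrix $M_x(z)\succeq0$, with $\sum_zM_x(z)=I$. It is $(\varepsilon_0,\delta_0)$-DP if for all inputs $x,y$ there are matrices $E(z)\succeq0$ such that
$$M_x(z)\preceq\lambda M_y(z)+E(z)\ \text{ for all }z,\qquad \sum_zE(z)\preceq\delta_0I.$$

On a register in state $\psi$, the report is $z$ with probability $\langle\psi|M_x(z)|\psi\rangle$. For $\delta_0=0$, the definition says exactly that this is an $\varepsilon_0$-DP randomizer for every $\psi$. For any $\delta_0$, the guarantee also holds against an observer entangled with the register. With $1\times1$ matrices it is the usual definition.

An *entangled protocol* consists of a data-independent unit vector $\Psi$ on $n$ registers and a randomizer $M^{(i)}(\,\cdot\mid z_{<i})$ for each position $i$ and history $z_{<i}$. Its shuffled version $\mathcal A_s$ draws a uniform permutation $\pi$ and outputs $z_{1:n}$ with probability
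$$\Big\langle\Psi\Big|\bigotimes_{i=1}^n M^{(i)}_{x_{\pi(i)}}(z_i\mid z_{<i})\Big|\Psi\Big\rangle .$$
One-dimensional registers give the adaptive model of [FMT21].

We use an algebraic notation for mixture decompositions. A *slot* $U$ is a family of Hermitian matrices $U^{(i)}(z_i\mid z_{<i})$, so each input $x$ defines a slot $M_x$. Inequalities between slots hold matrix by matrix. A slot has *mass at most* $c$ if $\sum_{z_i}U^{(i)}(z_i\mid z_{<i})\preceq cI$ for all $i$ and $z_{<i}$. Mass at least $c$ and mass exactly $c$ are defined likewise. For an event $S$, put
$$[U_1\cdots U_n]_S=\mathbb E_\pi\sum_{z\in S}\Big\langle\Psi\Big|\bigotimes_{i=1}^nU^{(i)}_{\pi(i)}(z_i\mid z_{<i})\Big|\Psi\Big\rangle .$$
This expression is symmetric and multilinear, so slots inside the bracket behave as commuting variables. Also $\Pr[\mathcal A_s(x_{1:n})\in S]=[M_{x_1}\cdots M_{x_n}]_S$.

**Lemma 2.2.** *Suppose that each $U_j\succeq0$ has mass at most $c_j$. Then $0\le[U_1\cdots U_n]_S\le\prod_jc_j$. If all masses are exactly one, the bracket is a probability distribution in $S$.*

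*Proof.* Tensor products of positive semidefinite matrices are positive semidefinite. For the total, sum over $z_n$, then over $z_{n-1}$, and so on. ∎

For $\varepsilon_0$-DP randomizers, each slot $L_{x,y}=(\lambda M_x-M_y)/(\lambda-1)$ is positive semidefinite and has mass one. Hence
$$S\mapsto[L_{x_1,y_1}\cdots L_{x_n,y_n}]_S\quad\text{is a probability distribution.}\tag{1}$$
After expanding, (1) says that for all datasets $x,y$ and events $S$,
$$\sum_{J\subseteq[n]}(-1)^{|J|}\lambda^{n-|J|}\Pr[\mathcal A_s(x^{J})\in S]\ge0,\tag{2}$$
where $x^J$ agrees with $y$ on $J$ and with $x$ elsewhere. We call any permutation-invariant algorithm satisfying (2) *$\varepsilon_0$-cloneable*. For such an algorithm, brackets of formal linear combinations of the $M_x$ are defined by multilinearity, and (1) holds.

Fix neighboring datasets $X_b=(x^b,x_2,\dots,x_n)$ for $b\in\{0,1\}$. We abbreviate
$$M^b=M_{x^b},\qquad L^b=L_{x^b,x^{1-b}},\qquad \bar M=\tfrac12(M^0+M^1),\qquad L_j=\tfrac12(L_{x_j,x^0}+L_{x_j,x^1}).$$
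Then $\bar M=\frac12(L^0+L^1)$, and
$$M^b=\frac{\lambda L^b+L^{1-b}}{\lambda+1},\qquad M_{x_j}=\frac1\lambda\bar M+\Big(1-\frac1\lambda\Big)L_j.\tag{3}$$

The *clone pair with parameter $p$* consists of $(A+\Delta,\,C'-A+1-\Delta)$ and $(A+1-\Delta,\,C'-A+\Delta)$, where $C'\sim\mathrm{Bin}(n-1,p)$, $A\sim\mathrm{Bin}(C',1/2)$ and $\Delta\sim\mathrm{Bern}(\lambda/(\lambda+1))$. Multiplying out (3) shows that $\mathcal A_s(X_0)$ and $\mathcal A_s(X_1)$ are a common post-processing of the clone pair with $p=1/\lambda$. On input $(a,a')$, choose a uniform set $J\subseteq\{2,\dots,n\}$ of size $n-a-a'$ and sample from $[(L^0)^a(L^1)^{a'}\prod_{j\in J}L_j]$. This is the proof of [FMT21, Theorem 3.2], and it applies to every cloneable algorithm.

## 3 The Optimal Guarantee for Shuffling with Entanglement

Let $\varepsilon^*(n,\varepsilon_0,\delta)$ be the least $\varepsilon$ such that $\mathcal A_s$ is $(\varepsilon,\delta)$-DP for every entangled protocol with $\varepsilon_0$-DP randomizers. Our main theorem determines it to first order. All three parameters may vary.

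**Theorem 3.1.** *Along any sequence of parameters with $\ell\to\infty$ and $\lambda\ell/n\to0$,*
$$\varepsilon^*(n,\varepsilon_0,\delta)=(1+o(1))\,\mu\sqrt{2\ell}.$$
*The upper bound holds for all $\varepsilon_0$-cloneable algorithms. The lower bound holds for a non-adaptive protocol with a permutation-invariant state and identical one-qubit, one-bit randomizers, even if only the sum of the reports is released.*

The condition $\ell\to\infty$ says that $\delta\ll\mu$. The other condition corresponds to the requirement $16\lambda\log(2/\delta)\le n$ in [FMT21], with room to spare. We do not determine the constant at the boundary $\ell=\Theta(n/\lambda)$.

**Corollary 3.2.** *In the same regime, the clone pair with parameter $p\in[1/\lambda,1]$ is $(\varepsilon,\delta)$-indistinguishable for some $\varepsilon\le(1+o(1))\sqrt{p^*/p}\;\varepsilon^*$. In particular:*

1. *The bound given by the reduction of [FMT21] exceeds $\varepsilon^*$ by a factor of at most $\sqrt{1+\frac{\lambda-1}{(\lambda+1)^2}}+o(1)\le\sqrt{9/8}+o(1)$.*
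2. *Fix $\varepsilon_0>0$ and $p\in(p^*,1]$, for example $p=2/(\lambda+1)$. For all large $n$, the outputs of some shuffled entangled protocol on two neighboring datasets are not a common post-processing of the clone pair with parameter $p$.*

We begin with the example. Its inputs are $0,1,\bot$ and its reports are bits. For $\zeta\in(0,1/2]$, set
$$u=\frac{\zeta}{\lambda^2+3\lambda+3},\qquad \eta=(\lambda+3)u,\qquad \tau=(\lambda-1)\sqrt{(1-\zeta)u}.$$
Define $M_x(0)=I-M_x(1)$, where
$$M_\bot(1)=\begin{pmatrix}\eta&0\\0&1-\eta\end{pmatrix},\qquad M_b(1)=\begin{pmatrix}(\lambda+1)^2u&(-1)^b\tau\\(-1)^b\tau&1-(\lambda+1)^2u\end{pmatrix}\quad(b=0,1).\tag{4}$$
On input $\bot$, the device reads its qubit in the standard basis and flips the result with probability $\eta$. On inputs $0$ and $1$, it tilts the basis in opposite directions. We will use
$$\frac{\zeta}{2\lambda}\le\eta\le\frac\zeta\lambda,\qquad \frac{4\tau^2}{\eta}=(1-\zeta)\kappa.\tag{5}$$

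**Lemma 3.3.** *The matrices (4) form an $\varepsilon_0$-DP quantum local randomizer.*

*Proof.* For $x\ne y$ we have $L_{x,y}(1)=\left(\begin{smallmatrix}a&t\\t&1-a\end{smallmatrix}\right)$ and $L_{x,y}(0)=I-L_{x,y}(1)$, with the following entries for $b\in\{0,1\}$.

| $(x,y)$ | $a/u$ | $t^2/((1-\zeta)u)$ |
|---|---|---|
| $(b,1-b)$ | $(\lambda+1)^2$ | $(\lambda+1)^2$ |
| $(\bot,b)$ | $1$ | $1$ |
| $(b,\bot)$ | $\lambda^2+3\lambda+3$ | $\lambda^2$ |

In every row, $0<a\le\zeta$ and $t^2\le(1-\zeta)a\le a(1-a)$. Both matrices therefore have trace one and nonnegative determinant, so $L_{x,y}\succeq0$. This is the privacy condition. It also gives $M_x=(\lambda L_{x,y}+L_{y,x})/(\lambda+1)\succeq0$. ∎

For a positive integer $w$, let $W=\{\lfloor n/2\rfloor,\dots,\lfloor n/2\rfloor+w-1\}$. Let $\Psi_w$ be the uniform superposition of the strings $y\in\{0,1\}^n$ with weight $|y|\in W$.

**Proposition 3.4.** *Suppose that $\ell\to\infty$, $\zeta\to0$ and $\omega:=\zeta n/(\lambda\ell)\to\infty$. Let all users apply (4) to $\Psi_w$, with $w=\lceil\omega^{1/4}\rceil$, and let $K$ be the sum of the reports. If the distributions of $K$ on $(0,\bot,\dots,\bot)$ and $(1,\bot,\dots,\bot)$ are $(\varepsilon,\delta)$-indistinguishable, then $\varepsilon\ge(1-o(1))\mu\sqrt{2\ell}$.*

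*Proof.* By symmetry, we may place the differing record at position 1. The matrices $M_\bot(z)$ are diagonal, so the reports on input $(b,\bot,\dots,\bot)$ can be generated as follows.

Draw a uniform string $y$ with $|y|\in W$ and let $H=|y_{2:n}|$. Flip each of $y_2,\dots,y_n$ independently with probability $\eta$, and let $N$ be the sum of the results. Apply $M_b$ to the state of the first qubit conditioned on $y_{2:n}$ to obtain $z_1$. Then $K=N+z_1$.

Let $\mathcal G$ be the event that $H$ and $H+1$ both lie in $W$. On $\mathcal G$, the conditional state is $(|0\rangle+|1\rangle)/\sqrt2$, so $z_1=1$ with probability $\frac12+(-1)^b\tau$. Off $\mathcal G$, it is a basis vector, and the distribution of $z_1$ does not depend on $b$. The event $\mathcal G$ can fail only if $|y|$ is an endpoint of $W$. Since $w=O(n^{1/4})$, the binomial coefficients $\binom nh$ for $h\in W$ agree up to a factor $1+o(1)$. Hence $\Pr[\mathcal G^c]=O(1/w)$.

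For any integer $k$, the probabilities of $\{K\ge k+1\}$ on the two datasets differ by exactly $2\tau\Pr[\mathcal G,N=k]$. Each is at most $\Pr[N\ge k]$. Indistinguishability thus gives
$$2\tau\Pr[\mathcal G,\,N=k]\le(\gamma-1)\Pr[N\ge k]+\delta .$$
For $s>0$ and real $k^*$, multiply by $(1-e^{-s})e^{sk}$, sum over all integers $k\le k^*$, and divide by $\mathbb Ee^{sN}$. Writing $\widetilde{\Pr}$ for the measure with density $e^{sN}/\mathbb Ee^{sN}$, we obtain
$$2\tau(1-e^{-s})\,\widetilde{\Pr}[\mathcal G,\,N\le k^*]\le\gamma-1+\delta\,\frac{e^{sk^*}}{\mathbb Ee^{sN}}.\tag{6}$$

Given $H=h$, the variable $N$ is a sum of independent bits with variance $\sigma^2=(n-1)\eta(1-\eta)$ and mean $m_h=(n-1)\eta+(1-2\eta)h$. The possible means lie in an interval $[m-w,m]$. Fix $\alpha\in(0,1)$ and choose
$$s=\frac{(1-\alpha)\sqrt{2\ell}}{\sigma},\qquad k^*=m+e^s\sigma^2s+\ell^{1/4}\sigma .$$
By (5), $s=O(\omega^{-1/2})$, so $sw\to0$.

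Exponential tilting by $t\in[0,s]$ changes the variance of a bit by a factor in $[e^{-s},e^s]$. Hence $\Lambda_h(t)=\log\mathbb E[e^{t(N-m_h)}\mid H=h]$ satisfies $e^{-s}\sigma^2\le\Lambda_h''\le e^s\sigma^2$ on $[0,s]$.

Under $\widetilde\Pr$ and given $H$, the variable $N$ therefore has mean at most $m+e^s\sigma^2s$ and variance at most $e^s\sigma^2$. Chebyshev's inequality gives $\widetilde\Pr[N>k^*]\le e^s/\sqrt\ell\to0$. Increasing $h$ by one multiplies $\mathbb E[e^{sN}\mid H=h]$ by a factor in $[1,e^s]$, so $\widetilde\Pr[\mathcal G^c]\le e^{sw}\Pr[\mathcal G^c]\to0$. By (5), $2\tau/\sigma\ge\sqrt{1-\zeta}\,\mu$. The left side of (6) is thus at least $(1-\alpha-o(1))\mu\sqrt{2\ell}$.

For the right side, $\Lambda_h(s)\ge e^{-s}\sigma^2s^2/2$ implies
$$\log\frac{e^{sk^*}}{\mathbb Ee^{sN}}\le sw+\Big(e^s-\frac{e^{-s}}2\Big)\sigma^2s^2+\ell^{1/4}\sigma s=\big((1-\alpha)^2+o(1)\big)\ell .$$
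Since $\delta=\mu e^{-\ell}$, the last term of (6) is $o(\mu)$. Therefore $e^\varepsilon-1\ge(1-\alpha-o(1))\mu\sqrt{2\ell}$. The claim follows because $\mu^2\ell\le4\lambda\ell/n\to0$ and $\alpha$ was arbitrary. ∎

We now turn to the upper bound. The decomposition (3) treats $L_j$ as useless for hiding. However, $L_j$ is the average of two valid slots whose difference is a multiple of $M^0-M^1$. The next theorem uses this extra cover. The two kinds of cover correspond to the two rows in the proof of Lemma 3.3 that become tight as $\zeta\to0$.

**Theorem 3.5.** *Let $Y_1,\dots,Y_n$ be independent and symmetric, with $|Y_i|=\lambda+1$ with probability $1/\lambda$ and $|Y_i|=1$ otherwise. Let $C$ count the indices with $|Y_i|=\lambda+1$, and put*
$$\xi=\frac{\lambda C}{n},\qquad T=\frac{\lambda-1}{(\lambda+3)n}\sum_{i=1}^nY_i,\qquad\rho=\frac{\gamma-1}{\gamma+1}.$$
*For every $\varepsilon_0$-cloneable $\mathcal A_s$, all neighboring $X_0,X_1$ and all $\gamma\ge1$,*
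$$D_\gamma(\mathcal A_s(X_0)\|\mathcal A_s(X_1))\le(1+\gamma)\left(\mathbb E(T-\rho\xi)_++\frac{(\lambda-1)(1-1/\lambda)^n}{2(\lambda+1)(\lambda+3)}\right).\tag{7}$$

*Proof.* Put $p=1/\lambda$ and $G=(M^0-M^1)/(2(\lambda-1))$. Direct substitution gives
$$\bar M+(-1)^b(\lambda+1)G=L^b,\qquad L_j-(-1)^bG=L_{x_j,x^b}.\tag{8}$$
For $0\le c\le n-1$, let $Q_c=\bar M^c\,\mathbb E_J\prod_{j\in J}L_j$, where $J$ is a uniform subset of $\{2,\dots,n\}$ of size $n-1-c$. Let $a_c$ and $b_c$ be the probabilities of $c$ under $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n-1,p)$ respectively. By (3),
$$Q:=\prod_{j=2}^nM_{x_j}=\sum_{c=0}^{n-1}b_cQ_c .$$

When $C\ge1$, assign distinct uniformly random users $j(i)\in\{2,\dots,n\}$ to the indices with $|Y_i|=1$, and define
$$\Pi=\prod_{|Y_i|=\lambda+1}(\bar M+Y_iG)\prod_{|Y_i|=1}(L_{j(i)}+Y_iG).$$
When $C=0$, put $\Pi=0$. By (8) and (1), we always have $0\le[\Pi]_S\le1$.

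Averaging over the signs and the assignment gives, for $c\ge1$,
$$\mathbb E[\Pi\mid C=c]=\bar MQ_{c-1},\qquad \mathbb E\Big[\Pi\sum_iY_i\,\Big|\,C=c\Big]=c(\lambda+1)^2GQ_{c-1}+(n-c)GQ_c,$$
where the last term is absent for $c=n$. Now use $ca_c=npb_{c-1}$, $(n-c)a_c=n(1-p)b_c$ and $p(\lambda+1)^2+1-p=\lambda+3$. These give
$$\mathbb E[\xi\Pi]=\bar MQ,\qquad \mathbb E[T\Pi]=(\lambda-1)GQ-\frac{(\lambda-1)(1-p)^n}{\lambda+3}GQ_0 .$$
Since $M^0-\gamma M^1=(1+\gamma)\big((\lambda-1)G-\rho\bar M\big)$, it follows that
$$\frac{[(M^0-\gamma M^1)Q]_S}{1+\gamma}=\mathbb E\big[(T-\rho\xi)[\Pi]_S\big]+\frac{(\lambda-1)(1-p)^n}{\lambda+3}[GQ_0]_S .$$
The first term is at most $\mathbb E(T-\rho\xi)_+$. Also $G=(L^0-L^1)/(2(\lambda+1))$, so (1) gives $[GQ_0]_S\le1/(2(\lambda+1))$. Maximizing over $S$ proves (7). ∎

It remains to estimate the expectation in (7). The following lemma is proved in Appendix A.

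**Lemma 3.6.** *Let $C\sim\mathrm{Bin}(n,p)$ and $\xi=C/(np)$. Suppose that, given $C$, the variable $T$ is distributed as a weighted sum of independent uniform signs with variance $\frac{\nu^2}4(a+(1-a)\xi)$, for some fixed $a\in[0,1]$. Let $t>0$ satisfy $\beta:=\sqrt{2t/(np)}<1$, and let $\rho=\nu\sqrt{t/2}/(1-\beta)$. Then $\mathbb E(T-\rho\xi)_+\le\sqrt{\pi/2}\;\nu e^{-t}$.*

*Proof of Theorem 3.1.* The lower bound is Proposition 3.4 with $\zeta=\sqrt{\lambda\ell/n}$.

For the upper bound, the variable $T$ of Theorem 3.5 has conditional variance $\frac{\mu^2}{4}\cdot\frac{1+(\lambda+2)\xi}{\lambda+3}$. Apply Lemma 3.6 with $p=1/\lambda$, $\nu=\mu$ and $t=\ell+2$. Then $\beta\to0$ and $\rho\to0$. Since $\rho=\tanh(\varepsilon/2)$, the corresponding $\varepsilon$ is $(1+o(1))\mu\sqrt{2\ell}$. For large $n$, the second term inside the parentheses of (7) is at most
$$\frac{\mu\sqrt n\,e^{-n/\lambda}}{4(\lambda+1)\sqrt{\lambda+3}}\le\frac\mu8\sqrt{\frac n\lambda}\,e^{-n/\lambda}\le\frac\mu8e^{-n/(2\lambda)}\le\frac\mu8e^{-t}.$$
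So the divergence is at most $(2+o(1))(\sqrt{\pi/2}+1/8)e^{-2}\delta<\delta$. The same bound holds with $X_0$ and $X_1$ exchanged. ∎

*Proof of Corollary 3.2.* Let $(i,j)$ be the first two counts of a multinomial with $n$ trials and probabilities $(p/2,p/2,1-p)$. With respect to this distribution, the clone pair has densities $\xi\pm T$, where
$$\xi=\frac{i+j}{np},\qquad T=\frac{\lambda-1}{\lambda+1}\cdot\frac{i-j}{np}.$$
Its divergence in either order is therefore $(1+\gamma)\mathbb E(T-\rho\xi)_+$. Apply Lemma 3.6 with $a=0$, $\nu^2=\mu^2p^*/p\le9\mu^2/8$ and $t=\ell+2$. For large $n$, the divergence is below $\delta$ at $\varepsilon=(1+o(1))\nu\sqrt{2\ell}$, which proves the first claim.

Part 1 is the case $p=1/\lambda$, and the factor is largest at $\lambda=3$. Part 2 follows by taking $\delta=n^{-2}$, since post-processing preserves indistinguishability. ∎

### 3.1 Extension to Approximate Differential Privacy

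For classical $(\varepsilon_0,\delta_0)$-DP randomizers, [FMT21, Theorem 3.8] modifies each of the $n$ randomizers by $O(\delta_0)$ in total variation, and so adds $O(n\delta_0)$ to $\delta$. We instead exchange the protected user with a single clone and pay only for that exchange. With entanglement, the resulting cost is optimal.

**Theorem 3.7.** *Let $n\ge2$, $\varepsilon\in(0,1/4]$ and $0<\delta_0\le(\varepsilon/13)^2$.*

1. *For every entangled protocol with $(\varepsilon_0,\delta_0)$-DP randomizers, $\mathcal A_s$ is $(\varepsilon,\delta)$-DP with*
$$\delta=\frac{39\,\delta_0}{\varepsilon}+2\exp\Big(-\frac{(n-1)\varepsilon^2}{338\,\lambda}\Big).$$
2. *If $\varepsilon_0\ge1$, there is such a protocol for which $\mathcal A_s$ is not $(\varepsilon,\delta)$-DP for any $\delta<\delta_0/(128\varepsilon)$. It is non-adaptive, with a permutation-invariant state and identical one-qubit, one-bit randomizers.*

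In this range, once $\varepsilon$ exceeds a sufficiently large constant times $\sqrt{\lambda\log(1/\delta_0)/n}$, the optimal $\delta$ is $\Theta(\delta_0/\varepsilon)$. At that threshold it is $\Theta\big(\delta_0\sqrt{n/(\lambda\log(1/\delta_0))}\big)$. We prove part 1 in Appendix B.

*Proof of part 2.* Let $\varphi=\arcsin(\sqrt{\delta_0}/4)$. On inputs $0,1,\bot$, the device rotates its qubit by the angle $\varphi,-\varphi,0$ respectively and reports the result of a standard basis measurement.

Each matrix $M_x(z)-\lambda M_y(z)$ has trace $1-\lambda$ and determinant in $[-4\lambda\sin^2\varphi,\,0]$. Its largest eigenvalue $a$ thus satisfies $a(a+\lambda-1)\le4\lambda\sin^2\varphi$. As $\lambda\ge2$, this gives $a\le\delta_0/2$. So Definition 2.1 holds with $E(z)=\delta_0I/2$.

Let $h=\lfloor n/2\rfloor$, and let $\Theta_k$ be the uniform superposition of the strings of weight $k$. The users share
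$$\sqrt{1-q}\,\Theta_h+\sqrt q\,\Theta_{h+1},\qquad \sqrt q=\frac{\sin\varphi}{4\varepsilon}.$$
Our assumptions give $\sin^2\varphi\le q\le1/4$. Put $f=(h+1)/n$ and $g=(n-h)/n$, both at least $1/2$.

On $(b,\bot,\dots,\bot)$, the reports sum to $h+1$ either when the differing user reports $1$ and the others sum to $h$, or when that user reports $0$ and the others sum to $h+1$. The total probability is
$$P_b=\Big(\sqrt{qf}\cos\varphi+(-1)^b\sqrt{(1-q)g}\,\sin\varphi\Big)^2+q(1-f)\cos^2\varphi .$$
Hence $P_0-P_1=4\sqrt{q(1-q)fg}\,\sin\varphi\cos\varphi\ge\frac32\sqrt q\sin\varphi$, and $P_1\le q+\sin^2\varphi\le2q$. Using $e^\varepsilon-1\le2\varepsilon$,
$$P_0-e^\varepsilon P_1\ge\tfrac32\sqrt q\sin\varphi-4\varepsilon q=\frac{\sin^2\varphi}{8\varepsilon}=\frac{\delta_0}{128\,\varepsilon}.\qquad∎$$

## 4 The Same Randomizers Without Entanglement

In this section we check that entanglement is responsible for the leakage in Proposition 3.4. We also show that for specific randomizers its effect is much larger than a constant factor. A shared state is *unentangled* if it is a mixture of product states. This allows arbitrary classical correlations among the devices.

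**Proposition 4.1.** *Let $X_b=(b,\bot,\dots,\bot)$.*

1. *In the regime of Theorem 3.1, for every adaptive protocol with $\varepsilon_0$-DP randomizers and an unentangled state, $\mathcal A_s(X_0)$ and $\mathcal A_s(X_1)$ are $(\varepsilon,\delta)$-indistinguishable for*
$$\varepsilon=(1+o(1))\sqrt{\frac{\lambda+3}{2\lambda+2}}\;\mu\sqrt{2\ell}.$$
2. *Fix $\varepsilon_0$, let $\delta=n^{-2}$, and let all users apply (4) with $\zeta=(\log n)^2/n$. With any unentangled state, the two outputs are $(O(\log^2n/n),\delta)$-indistinguishable. With the state of Proposition 3.4, indistinguishability requires $\varepsilon\ge(1-o(1))\sqrt{3\kappa\log n/n}$.*

The proof, in Appendix C, is a martingale version of the likelihood-ratio calculation in [BBGN19, GDDSK21].

Classically, amplification improves when the randomizer's outputs on the two differing inputs are close in total variation [FMT21, Section 4]. For the devices in part 2, this distance is at most $2\tau=O(\log n/\sqrt n)$ on every state of the register. With entanglement they nevertheless attain the worst case over all $\varepsilon_0$-DP randomizers.

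## Appendix A: Proof of Lemma 3.6

Let $v$ be the conditional variance of $T$. Then $\mathbb Ev=\nu^2/4$ and $v\le\frac{\nu^2}4\max(1,\xi)$. By Hoeffding's inequality,
$$\mathbb E[(T-\rho\xi)_+\mid C]\le\int_{\rho\xi}^\infty e^{-x^2/(2v)}\,dx\le\sqrt{\frac{\pi v}2}\;e^{-\rho^2\xi^2/(2v)},$$
with value zero if $v=0$.

If $\xi\ge1-\beta$, then $\rho^2\xi^2/(2v)\ge2\rho^2(1-\beta)^2/\nu^2=t$. Since $\mathbb E\sqrt v\le\nu/2$, this case contributes at most $\sqrt{\pi/2}\,(\nu/2)e^{-t}$.

By the Chernoff bound, $\xi<1-\beta$ has probability at most $e^{-\beta^2np/2}=e^{-t}$. On that event $\sqrt v\le\nu/2$, so it contributes at most the same amount. ∎

## Appendix B: Proof of Theorem 3.7, Part 1

We need a substitute for the pointwise minimum of two distributions. The following is a form of Douglas's factorization lemma [Dou66]. A similar construction appears in [DR09].

**Lemma B.1.** *Let $A,B,E\succeq0$ satisfy $A\preceq B+E$. There is a matrix $N$ with $0\preceq N\preceq B$ such that, for all $s>0$,*
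$$A\preceq(1+s)N+(1+1/s)E,\qquad N\preceq(1+s)A+(1+1/s)E .$$

*Proof.* By assumption, $(B^{1/2}v,E^{1/2}v)\mapsto A^{1/2}v$ is a well-defined linear contraction. Extend it by zero on the orthogonal complement of its domain. This gives $A^{1/2}=K_1B^{1/2}+K_2E^{1/2}$ with $\|K_1\|,\|K_2\|\le1$.

Take $N=B^{1/2}K_1^*K_1B^{1/2}$. For every $v$, the vectors $A^{1/2}v$ and $K_1B^{1/2}v$ are at distance at most $\|E^{1/2}v\|$. Both inequalities now follow from $(a+b)^2\le(1+s)a^2+(1+1/s)b^2$. ∎

*Proof of Theorem 3.7, part 1.* Put $s=\varepsilon/13\le1/52$, $m=(n-1)/(2\lambda)$ and $\theta=(1+s)\delta_0/s$. Since $\delta_0\le s^2$, we have $\theta\le s(1+s)$. The claimed bound is $\delta=3\delta_0/s+2e^{-ms^2}$. We may assume $m\ge1/s$, since otherwise $\delta>1$.

For $j\ge2$ and $b\in\{0,1\}$, apply Lemma B.1 to each matrix of the slots $M^b$ and $\lambda M_{x_j}$. This gives slots $N_{j,b},F_{j,b}\succeq0$, where $F_{j,b}$ has mass at most $\theta$, such that
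$$N_{j,b}\preceq\lambda M_{x_j},\qquad M^b\preceq(1+s)N_{j,b}+F_{j,b},\qquad N_{j,b}\preceq(1+s)M^b+F_{j,b}.\tag{9}$$
In particular, $N_{j,b}$ has mass at least $1-2s$ and at most $1+3s$.

Define $U_{j,b}=N_{j,b}/(2\lambda)$ and $U_{j,2}=M_{x_j}-U_{j,0}-U_{j,1}\succeq0$. For a label vector $y=(y_2,\dots,y_n)\in\{0,1,2\}^{n-1}$, let $U_y=\prod_jU_{j,y_j}$ and let $n_b(y)$ count the labels equal to $b$. Then
$$\Pr[\mathcal A_s(X_b)\in S]=\sum_y[M^bU_y]_S,$$
and every term is nonnegative. Call $y$ *typical* if $n_0(y)\le(1+5s)m$ and $n_1(y)\ge(1-4s)m$.

We first bound the atypical terms. By Lemma 2.2,
$$\sum_y(1+s)^{n_0(y)}[M^0U_y]_S=\Big[M^0\prod_j(M_{x_j}+sU_{j,0})\Big]_S\le e^{s(1+3s)m},$$
$$\sum_y(1-s)^{n_1(y)}[M^0U_y]_S=\Big[M^0\prod_j(M_{x_j}-sU_{j,1})\Big]_S\le e^{-s(1-2s)m}.$$
We have $(1+5s)\log(1+s)\ge s+4s^2$ and $-(1-4s)\log(1-s)\le s-3s^2$. By Markov's inequality, the atypical terms therefore sum to at most $2e^{-ms^2}$.

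Now suppose $y_j=1$, and let $y'$ be $y$ with this label changed to $0$. Write $V=\prod_{k\ne j}U_{k,y_k}$. In $[M^0N_{j,1}V]_S$, apply (9) first to $N_{j,1}$ and then to $M^0$ in the resulting term $[M^0M^1V]_S$. Dividing by $2\lambda$ gives
$$[M^0U_y]_S\le(1+s)^2[M^1U_{y'}]_S+r_{j,y},\qquad r_{j,y}=\frac{[M^0F_{j,1}V]_S+(1+s)[M^1F_{j,0}V]_S}{2\lambda}.\tag{10}$$
For fixed $j$, summing $V$ over the remaining labels gives $\prod_{k\ne j}M_{x_k}$. Lemma 2.2 then shows that $\sum_{y:\,y_j=1}r_{j,y}\le(2+s)\theta/(2\lambda)$.

Average (10) over the $n_1(y)$ choices of $j$ and sum over typical $y$. A given $y'$ arises from at most $n_0(y')=n_0(y)+1\le(1+6s)m$ pairs $(y,j)$. Each pair has weight at most $1/((1-4s)m)$. Adding the atypical terms, we get
$$\Pr[\mathcal A_s(X_0)\in S]\le\frac{(1+s)^2(1+6s)}{1-4s}\Pr[\mathcal A_s(X_1)\in S]+\frac{(2+s)\theta}{1-4s}+2e^{-ms^2}.$$
The leading factor is at most $e^{13s}=e^\varepsilon$, and the middle term is at most $3\delta_0/s$. Exchanging $X_0$ and $X_1$ completes the proof. ∎

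## Appendix C: Proof of Proposition 4.1

By joint convexity of $D_\gamma$, it suffices to treat pure product states. The protocol is then a classical adaptive protocol. Suppose that every classical randomizer $R$ it uses satisfies
$$\sum_z\frac{(R_x(z)-R_y(z))^2}{R_\bot(z)}\le v\qquad\text{for all }x,y\in\{0,1,\bot\}.\tag{11}$$

Take the output on $(\bot,\dots,\bot)$ as the reference distribution. Then $\mathcal A_s(X_b)$ has density $\frac1n\sum_ig_i^b$, where $g_i^b=R_b^{(i)}(z_i\mid z_{<i})/R_\bot^{(i)}(z_i\mid z_{<i})$. Local privacy gives $|R_x(z)-R_y(z)|\le(\lambda-1)R_\bot(z)$. Hence
$$Z_i=(g_i^0-g_i^1)-(\gamma-1)(g_i^1-1)$$
are martingale differences, bounded in absolute value by $\gamma(\lambda-1)$ and with conditional variance at most $\gamma^2v$.

Using $x_+\le e^{\theta x}/\theta$ and $e^x\le1+x+x^2e^{|x|}/2$, we obtain for every $\theta>0$
$$D_\gamma(\mathcal A_s(X_0)\|\mathcal A_s(X_1))=\mathbb E\Big(\frac1n\sum_iZ_i-(\gamma-1)\Big)_+\le\frac1\theta\exp\Big(-\theta(\gamma-1)+\frac{\theta^2\gamma^2v}{2n}\,e^{\theta\gamma(\lambda-1)/n}\Big).\tag{12}$$
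The same bound holds in the other order.

For part 1, local privacy also gives $\sum_z|R_x(z)-R_y(z)|\le2(\lambda-1)/(\lambda+1)$. So (11) holds with
$$v=\frac{2(\lambda-1)^2}{\lambda+1}=\frac{\lambda+3}{2\lambda+2}\,\kappa .$$
Fix $\alpha>0$, and take $\gamma-1=(1+\alpha)\sqrt{2v\ell/n}$ and $\theta=(\gamma-1)n/v$. Then $\gamma\to1$, $\theta(\lambda-1)/n\to0$, and eventually $1/\theta\le\mu$. The right side of (12) is at most $\mu\exp(-((1+\alpha)^2-o(1))\ell)$, which is eventually below $\delta$. As $\alpha$ is arbitrary, part 1 follows.

For part 2, consider a qubit state $(\psi_0,\psi_1)$. Put $a=|\psi_1|^2$, and let $p_x$ be the probability that (4) reports $1$ on input $x$. Since $\tau^2\le\zeta$,
$$|p_x-p_y|\le\zeta+4\sqrt{\zeta a(1-a)},\qquad p_\bot(1-p_\bot)\ge\max\{\eta(1-\eta),\,a(1-a)\}.$$
By (5), condition (11) therefore holds with $v=(8\lambda+32)\zeta=O(\log^2n/n)$. Take $\theta=n$ and $\gamma=1+c\log^2n/n$ in (12). For a sufficiently large constant $c$, depending only on $\varepsilon_0$, the divergence is at most $n^{-2}$ for all large $n$.

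Finally, $\ell=\frac32\log n+O(1)$, so $\zeta n/(\lambda\ell)\to\infty$. The lower bound for the entangled state follows from Proposition 3.4. ∎
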